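# The price of the core chase

Claude

*Autonomous unpublished manuscript*

## Abstract

The core chase finds a finite universal model whenever there is one, but each of its steps computes a core, which is NP-hard on arbitrary instances. The instances that a fixed set of tgd's generates from a database are not arbitrary, and when the semi-oblivious chase always terminates, the core of the result can be computed in polynomial time. We show that beyond this case the cost cannot be avoided. All results concern fixed sets of tgd's and ground source instances, as in data exchange.

First, there is a set for which every standard chase sequence has polynomial length, while computing the core is NP-hard and identifying it is DP-complete. Second, the difficulty remains if any universal model is accepted. For a certain set, one can be found in time polynomial in the total size of the core chase sequence if and only if P = NP. For another set this total size is polynomial on every source instance, and finding any universal model is as hard as factoring integers. Under such a uniform bound the problem is not NP-hard unless NP = coNP. Finally, if only the individual instances of the core chase are polynomially bounded, query answering can be coNP-complete.

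**Keywords:** Chase, Core, Universal model, Data exchange, Data complexity

## 1. Introduction

The chase is the main tool for reasoning with tuple generating dependencies (tgd's), that is, with sentences

$$\forall \bar x,\bar y\;\big(\alpha(\bar x,\bar y)\rightarrow\exists\bar z\;\beta(\bar x,\bar z)\big)$$

in which $\alpha$ and $\beta$ are conjunctions of atoms. It repairs violations by adding atoms with fresh nulls. If it stops, its result is a *universal model*, from which the certain answers to conjunctive queries can be read off [6]. The smallest universal model is the *core* [7].

Grahne and Onet [11] compared the oblivious, semi-oblivious, standard and core chase, and observed a trade-off: variations with more expensive steps terminate more often. The core chase of Deutsch, Nash and Remmel [5] is at the far end. It terminates whenever a finite universal model exists, and it minimizes the instance after every round. The termination side of this comparison has been studied closely, see for example [4, 8]. On the cost side, the evidence cited in [11] is that identifying the core of an *arbitrary* instance is DP-complete [7].

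That evidence does not settle the matter, because a fixed set of tgd's cannot generate arbitrary instances from a database without nulls. Indeed, the core is computable in polynomial time for source-to-target tgd's [7], for weakly acyclic sets (Gottlob and Nash [10]), and for all mappings with a terminating semi-oblivious chase (Marnette [15]). Savenkov [19] surveys these algorithms. Two questions remain.

1. Is the core tractable whenever the standard chase is polynomial?
2. Can a procedure with cheap steps find universal models as economically as the core chase?

We answer both negatively, unless P = NP. The table gives the data complexity of three tasks under four guarantees, each required on all ground source instances. Upper bounds hold for every set with the guarantee, and lower bounds for some fixed set. The entries "P" are known or immediate, and the others are proved here.

| Guarantee | The core | Some universal model | Certain answers |
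|---|---|---|---|
| semi-oblivious chase terminates | P | P | P |
| all standard sequences have polynomial length | NP-hard | P | P |
| core chase has polynomially many rounds, each of polynomial size | NP-hard | in TFNP, factoring-hard | in NP ∩ coNP |
| core chase terminates, each round of polynomial size | NP-hard | NP-hard | coNP-complete |

The lower bounds apply to all algorithms. In particular, they are not circumvented by a new chase variation, a better order of firing, or a rewriting with auxiliary symbols.

The obstacle to proving them is that the search for a homomorphism from a chase result into a model has no dead ends: a homomorphism defined on a prefix of the chase sequence always extends. So one cannot simply plant a graph and ask whether it maps to a triangle. Our main construction is a circuit that is applied to its own truth tables. Every evaluation of the circuit succeeds, but a rejecting one forces the tables to be rebuilt, whereas an accepting one lets them fold up.

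The closest earlier lower bound that we know is due to Gottlob [9], who obtained NP-hardness by allowing a built-in test for nulls. We use plain tgd's. Krötzsch [13] gives conditions under which the standard chase itself produces a core. Krötzsch, Marx and Rudolph [14] showed that a terminating standard chase can build long chains of nulls and compute on them, and this was developed further in [3, 12]. We borrow the chains from [14], together with the "emergency brake", a null that can serve as a witness for every trigger. The brake is related to the saturation of cyclic instances in [11]. Our version needs neither fairness nor a priority among the dependencies.

### Paper outline

Section 2 fixes the notation. Section 3 defines the guarantees and proves the upper bounds. Section 4 presents the folding circuit and the hardness of the core. Section 5 contains the lower bounds for arbitrary universal models, and Section 6 treats query answering. Two auxiliary lemmas are proved in the Appendix.

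## 2. Preliminaries

We refer to [1] for basic notions. DP is the class of intersections of an NP set and a coNP set [18]. TFNP is the class of NP search problems in which every input has a solution [16].

**Instances and homomorphisms.** An *instance* $J$ is a finite set of atoms over constants and nulls, and $|J|$ is its number of atoms. Homomorphisms are the identity on constants. Two instances are *equivalent* if there are homomorphisms in both directions. A *retraction* is an idempotent endomorphism. The *core* of $J$ is a smallest subinstance equivalent to $J$. It is the image of a retraction, its endomorphisms are automorphisms, and equivalent instances have isomorphic cores [7].

**Dependencies and models.** A set $\Sigma$ of tgd's is always finite, and comes with a *source schema* whose symbols occur in no head. A *source instance* is an instance over this schema without nulls. Bodies may mix source and other symbols. Copying the source relations turns such a set into an ordinary data exchange mapping.

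A *model* of a source instance $I$ and $\Sigma$ is a possibly infinite set of atoms that contains $I$ and satisfies $\Sigma$. It is *universal* if it is finite and has a homomorphism into every model. The common core of the universal models is denoted $\mathit{core}(I,\Sigma)$. A Boolean conjunctive query is *certain* if it holds in all models, or equivalently in a universal one when there is one.

The image of a model under a retraction is a model. Hence, if $J$ is universal, a model $M\subseteq J$ with the fewest atoms is isomorphic to $\mathit{core}(I,\Sigma)$.

**The chase.** A *trigger* on $J$ is a tgd together with a homomorphism from its body to $J$. A *witness* is an extension of this homomorphism that maps the head into $J$. The trigger is *active* if it has no witness. *Firing* it adds the head, with fresh nulls for the existential variables.

A *standard chase sequence* fires one active trigger at a time. We do not assume fairness. If no active trigger is left, the result is a universal model [6]. Each step adds an atom, so for fixed $\Sigma$ a polynomial bound on the number of nulls gives a polynomial bound on the length.

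The *semi-oblivious chase* fires one trigger, active or not, for each tgd and each match of the variables shared by its body and head.

The *core chase* starts with $K_0=I$. It obtains $K_{k+1}$ by firing all active triggers on $K_k$ in parallel and taking the core, and it stops at the first $K_k$ that is a model. Its *volume* is

$$\mathit{vol}(I,\Sigma)=\sum_k\,(1+|K_k|).$$

The volume measures the length and size of the sequence, and does not charge for finding the cores.

## 3. Polynomial termination classes

Each of the following conditions is required for all source instances $I$, with a polynomial in $|I|$ that may depend on $\Sigma$.

- $\Sigma\in\mathsf{CT}^{\sf sobl}_{\sf src}$ if the semi-oblivious chase terminates.
- $\Sigma\in\mathsf{PT}^{\sf std}$ if all standard chase sequences have polynomial length.
- $\Sigma\in\mathsf{PT}^{\sf core}$ if the core chase has polynomial volume.
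- $\Sigma\in\mathsf{PS}^{\sf core}$ if the core chase terminates and every $K_k$ has polynomial size.

We shall analyze the core chase through a *breadth-first* standard sequence. Put $T_0=I$. To obtain $T_{k+1}$, go through the triggers active on $T_k$ and fire each one that is still active. Both $(T_k)$ and $(K_k)$ are continued as constant sequences after they stop.

**Lemma 1.** *For every $k$, the instance $K_k$ is isomorphic to the core of $T_k$.*

*Proof.* Write $X^+$ for the result of one round on $X$, either parallel or breadth-first. A homomorphism $X\to Y$ sends each trigger on $X$ to a trigger on $Y$, and the latter has a witness in $Y^+$. The homomorphism therefore extends to $X^+\to Y^+$. By induction $K_k$ and $T_k$ are equivalent, and $K_k$ is a core. ∎

It follows that

$$\mathsf{CT}^{\sf sobl}_{\sf src}\subseteq\mathsf{PT}^{\sf std}\subseteq\mathsf{PT}^{\sf core}\subseteq\mathsf{PS}^{\sf core}.$$

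The first inclusion uses Marnette's polynomial bound on the semi-oblivious result [15], into which every standard sequence embeds.

**Proposition 1.** *Fix $\Sigma$ and a Boolean conjunctive query.*

1. *Let $\Sigma\in\mathsf{PT}^{\sf core}$. Deciding whether $M$ is a universal model of $I$ and $\Sigma$ is in NP, and deciding whether $M$ is isomorphic to $\mathit{core}(I,\Sigma)$ is in DP. Certainty of the query is in NP ∩ coNP. Finding a universal model reduces to a problem in TFNP, and is not NP-hard unless NP = coNP.*
2. *Let $\Sigma\in\mathsf{PS}^{\sf core}$. Then certainty of the query is in coNP.*

*Proof.* For part 1, whether $M$ is a model can be checked in polynomial time. A certificate of universality consists of instances $X_0=I,X_1,\dots,X_k$ with $X_{j+1}\subseteq X_j^+$ for the parallel round, together with a homomorphism $M\to X_k$. It is sound because every $X_j$ maps into every model. The core chase supplies a certificate of polynomial size.

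Being a core is in coNP, which gives the DP bound. An NP machine can guess a certified universal model of polynomial size and evaluate the query on it. It can likewise guess the oracle answers in a Turing reduction from SAT, so such a reduction would put the complement of SAT in NP.

For part 2, the query is not certain if and only if it fails in some model of polynomial size. ∎

## 4. Complexity of the core

**Theorem 1.** *There is a set $\Sigma\in\mathsf{PT}^{\sf std}$ for which computing $\mathit{core}(I,\Sigma)$ from a source instance $I$ is NP-hard, and deciding whether a given instance is isomorphic to $\mathit{core}(I,\Sigma)$ is DP-complete.*

The polynomial bound has to hold on all source instances, including those that encode nothing sensible. We therefore let the chase build its own successor structure, and place the circuits on it.

### 4.1 A chain of nulls

The source schema has a binary symbol $\mathit{Edge}$ and unary symbols $\mathit{Start},\mathit{Out},\mathit{Bit}_0,\mathit{Bit}_1$. Several other symbols have a distinguished argument, their *index*, which we write as a subscript. Let $\Lambda(v,o)$ abbreviate

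$$\mathit{Step}(v,o),\;W_o(o),\;V_o(o,v,o),\;G_o(o,o,o),\;P_o(o,v,o,o,o).$$

Only the first atom matters until Section 4.2. The chain is built by the following tgd's.

$$
\begin{array}{ll}
(\mathrm R1)&\mathit{Start}(a)\to\exists u,v,o\;\mathit{First}(u),\mathit{Next}(u,v),\mathit{Sink}(o),\Lambda(u,o),\Lambda(v,o),\Lambda(o,o)\\
(\mathrm R2)&\mathit{First}(u),\mathit{Start}(a)\to\mathit{At}(u,a)\\
(\mathrm R3)&\mathit{Next}(u,v),\mathit{At}(u,a),\mathit{Edge}(a,b)\to\mathit{At}(v,b)\\
(\mathrm R4)&\mathit{Sink}(o),\mathit{Next}(y,u)\to\mathit{Less}(o,y,u)\\
(\mathrm R5)&\mathit{Sink}(o),\mathit{Next}(y,y'),\mathit{Less}(o,y',u)\to\mathit{Less}(o,y,u)\\
(\mathrm R6)&\mathit{Sink}(o),\mathit{First}(f),\mathit{Less}(o,f,u),\mathit{At}(u,a)\to\\
&\qquad\exists v,y,y',b\;\mathit{Step}(u,v),\mathit{Less}(v,y,y'),\mathit{At}(y,b),\mathit{At}(y',b),\Lambda(v,o)\\
(\mathrm R7)&\mathit{Step}(u,v),\mathit{Less}(v,y,y'),\mathit{At}(y,b),\mathit{At}(y',b)\to\mathit{Next}(u,v)
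\end{array}
$$

The chain follows a walk in the source instance. If the walk repeats a constant, the sink becomes a witness for (R6) and the chain stops growing.

No later tgd has $\mathit{First},\mathit{Next},\mathit{Sink},\mathit{At},\mathit{Less}$ or $\mathit{Step}$ in its head, and none can fire before (R1). In a *path instance*, $\mathit{Start}=\{a_0\}$ and $\mathit{Edge}=\{(a_{i-1},a_i):1\le i\le N\}$, where $N\ge1$ and the $a_i$ are distinct.

**Lemma 2.** *Consider a standard chase sequence on a source instance $I$, at any time after (R1) has fired.*

1. *The nulls created by (R1) and (R6) are a sink $\omega$, chain elements $u_0,\dots,u_m$ with $m\le|\mathit{dom}(I)|+1$, and three further nulls for each firing of (R6). The relations $\mathit{Next}$ and $\mathit{Step}$ contain only pairs $(u_i,u_{i+1})$, $(u_i,\omega)$ and $(\omega,\omega)$. Moreover, $\Lambda(v,\omega)$ holds for all $v\in\{\omega,u_0,\dots,u_m\}$.*
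2. *Suppose that $I$ is a path instance and that the sequence ends in a model $J$. Then $m=N+1$, and the $\mathit{At}$-atoms of $\omega,u_0,\dots,u_m$ are exactly $\mathit{At}(u_i,a_i)$ for $i\le N$. Every model $M\subseteq J$ contains all atoms added by (R1)–(R7).*

From now on we write $i$ for $u_i$, and call these elements *numeric*.

**Lemma 3.** *Let the relations $Q_\ell\subseteq\{0,\dots,\ell\}^k$, for $\ell\ge1$, be computable in time polynomial in $\ell$, and let $Q_0=\emptyset$. There are full tgd's with new head symbols that compute them on the chain, in the following sense. All derived atoms have their arguments among $\omega,0,\dots,m$. For numeric $\ell$, an atom $Q_\ell(\bar v)$ is derived only if $\bar v\in Q_\ell$, and all these atoms are present when the chase ends.*

Both lemmas are proved in the Appendix.

### 4.2 The folding circuit

Fix a set $A$ of pairs $(\sigma,j)$ that is in NP, where $\sigma\in\{0,1\}^*$ and $j\in\mathbb N$. We use circuits $C_\ell$ with gates $1,\dots,\ell$ and output gate $\ell$. Each gate is a *data gate*, a *guess gate*, or the NAND of two earlier gates. Data and guess gates are *inputs*. Put

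$$\lambda(n,j)=\big(\tfrac12(n+j)(n+j+1)+j+2\big)^d.$$

This function is injective and increasing in $j$, and it exceeds both $n$ and $j$.

For a large enough constant $d$, the usual translation of a verifier into circuits, padded with unused guess gates, provides $C_{\lambda(n,j)}$ with the following properties. Its data gates are $1,\dots,n$, and its output is a NAND gate. With the data gates set to $\sigma$, some setting of the guess gates gives output 1 if and only if $(\sigma,j)\in A$. For all other $\ell$, let every gate be a guess gate.

The circuit $C_\ell$ is computable in time polynomial in $\ell$. Lemma 3 thus provides relations $\mathit{Data}_\ell$, $\mathit{Guess}_\ell$, $\mathit{Input}_\ell$ and $\mathit{Nand}_\ell(g',g'',g)$, the last meaning that gate $g$ reads $g'$ and $g''$.

In the tgd's below, these four symbols and the symbols $W,V,G,P,D$ all have the index $\ell$, which we omit. Their intended meaning is as follows.

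- $W(w)$: the circuit is to be evaluated in the *world* $w$.
- $V(w,g,x)$: $x$ is a value of gate $g$ in $w$.
- $G(y,z,x)$: the values $y$ and $z$ yield $x$.
- $P(s,g,x,x_0,x_1)$: given the output value $s$, the value $x$ of gate $g$ is split into $x_0$ and $x_1$.
- $D(g)$: the truth tables of the gates up to $g$ have been written.

The first group evaluates the circuit and splits every value.

$$
\begin{array}{ll}
(\mathrm G1)&\mathit{At}(\ell,a),\mathit{Out}(a)\to\exists w\;W(w)\\
(\mathrm G2)&W(w),\mathit{Input}(g)\to\exists x\;V(w,g,x)\\
(\mathrm G3)&W(w),\mathit{Nand}(g',g'',g),V(w,g',y),V(w,g'',z)\to\exists x\;V(w,g,x),G(y,z,x)\\
(\mathrm G4)&W(w),V(w,\ell,s),V(w,g,x)\to\exists x_0,x_1\;P(s,g,x,x_0,x_1)
\end{array}
$$

The second group consists of full tgd's. It writes truth tables on the split values, and then opens a new world on them. Abbreviate

$$
\begin{aligned}
\Phi&=D(g^-),\ \mathit{Next}(g^-,g),\ V(w,g,x),\ P(s,g,x,x_0,x_1),\ P(s,\ell,s,s_0,s_1),\\
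\Theta&=D(g),\ P(s_0,g,x_0,x_0,x_1),\ P(s_0,g,x_1,x_0,x_1),\ P(s_1,g,x_0,x_0,x_0),\ P(s_1,g,x_1,x_1,x_1).
\end{aligned}
$$

There is one copy of (G6) and of (G7) for each $c\in\{0,1\}$.

$$
\begin{array}{ll}
(\mathrm G5)&W(w),\mathit{First}(f)\to D(f)\\
(\mathrm G6)&\Phi,\mathit{Guess}(g)\to\Theta,V(s_1,g,x_c)\\
(\mathrm G7)&\Phi,\mathit{Data}(g),\mathit{At}(g,a),\mathit{Bit}_c(a)\to\Theta,V(s_1,g,x_c)\\
(\mathrm G8)&\Phi,\mathit{Nand}(g',g'',g),G(y,z,x),P(s,g',y,y_0,y_1),P(s,g'',z,z_0,z_1)\to\\
&\qquad\Theta,V(s_1,g,x_0),V(s_1,g,x_1),\\
&\qquad G(y_0,z_0,x_1),G(y_0,z_1,x_1),G(y_1,z_0,x_1),G(y_1,z_1,x_0)\\
(\mathrm G9)&D(\ell),P(s,\ell,s,s_0,s_1)\to W(s_1)
\end{array}
$$

Let $\Sigma_A$ consist of (R1)–(R7), the tgd's from Lemma 3, and (G1)–(G9). Lemmas 4–6 remain valid, with the same proofs, when tgd's with new head symbols are added.

For numeric $\ell$, *gadget $\ell$* is the set of $W,V,G,P,D$-atoms with index $\ell$. Its own nulls will be named $\nu$ and $\gamma_g,\gamma_g^0,\gamma_g^1$, for the gates $g$. We write $\bot=\gamma_\ell^0$ and $\top=\gamma_\ell^1$. The *first layer* consists of the atoms

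$$W(\nu),\quad V(\nu,g,\gamma_g),\quad G(\gamma_{g'},\gamma_{g''},\gamma_g),\quad P(\gamma_\ell,g,\gamma_g,\gamma_g^0,\gamma_g^1).$$

The *second layer* consists of $D(0),\dots,D(\ell)$ and

$$W(\top),\quad V(\top,g,\gamma_g^c),\quad G(\gamma_{g'}^b,\gamma_{g''}^c,\gamma_g^{1-bc}),$$

$$P(\bot,g,\gamma_g^c,\gamma_g^0,\gamma_g^1),\quad P(\top,g,\gamma_g^c,\gamma_g^c,\gamma_g^c).$$

Here $b,c\in\{0,1\}$, and the $G$-atoms range over the NAND gates $g$ with their arguments $g',g''$.

The last two kinds of atoms carry the idea of the construction. Under output 0, splitting a value brings back both truth values. Under output 1, it gives only the value itself.

**Lemma 4.** *The following hold throughout every standard chase sequence on a source instance.*

1. *No trigger of (G1)–(G4) with index $\omega$ is active.*
2. *For numeric $\ell$, gadget $\ell$ is contained in the two layers. For a data gate $g$, it contains $V(\top,g,\gamma_g^c)$ only if $\mathit{At}(g,a)$ and $\mathit{Bit}_c(a)$ are present for some $a$.*
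3. *If $\ell\ge1$ and $D(\ell)$ is present, then so are both layers, except possibly for $W(\top)$ and, for each data gate $g$, one of the two atoms $V(\top,g,\gamma_g^c)$.*

*Proof.* In the atoms with index $\omega$, every world and every value is $\omega$, and every gate is numeric or $\omega$. This is true of $\Lambda$ and is preserved by the full tgd's. So $\Lambda$ provides a witness for each trigger of (G1)–(G4), which proves part 1.

We prove parts 2 and 3 together, by induction along the sequence.

Consider a firing of (G6)–(G8). If $s$ is $\gamma_\ell$ or $\bot$, then $(s_0,s_1)=(\bot,\top)$, and each split pair is $(\gamma_g^0,\gamma_g^1)$ for its gate $g$. The head then lies in the second layer and respects the condition on data gates. The only other possibility is $s=\top$. In that case $s_0=s_1=\top$ and $x_0=x_1=x$, and likewise for $y$ and $z$. Also $w=\top$, since $x$ belongs to the second layer. So every head atom other than $D(g)$ already occurs in the body. The tgd's (G5) and (G9) add only $D(0)$ and $W(\top)$.

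Atoms $P(\bot,\ell,\dots)$ and $P(\top,\ell,\dots)$ are added only by heads that contain $D(\ell)$. Hence, up to and including the step that adds $D(\ell)$, all firings of (G6)–(G8) have $s=\gamma_\ell$. For $g\ge1$, the atom $D(g)$ requires such a firing at $g$, which in turn requires $D(g-1)$. When $D(\ell)$ is present there has thus been one at every gate. The bodies and heads of these firings, together with $W(\nu)$, contain the atoms claimed in part 3.

It remains to consider (G1)–(G4). The tgd (G1) fires at most once and creates $\nu$. With $w=\nu$, the tgd's (G2) and (G3) create at most one null $\gamma_g$ per gate, and (G4) at most one pair per gate. These firings add atoms of the first layer. A trigger with $w=\top$ needs $W(\top)$, which is added after $D(\ell)$. By part 3, such a trigger already has a witness in the second layer. ∎

By Lemmas 2 and 4, every standard sequence creates $O(|\mathit{dom}(I)|^2)$ nulls. Thus $\Sigma_A\in\mathsf{PT}^{\sf std}$.

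Call a gadget *complete* if it contains $W(\top)$. A *run* of a complete gadget is a map $\rho$ from the gates to $\{0,1\}$ that respects the NAND gates, and for which all atoms $V(\top,g,\gamma_g^{\rho(g)})$ are present. By Lemma 4 a run exists. It is *accepting* if $\rho(\ell)=1$, and *rejecting* otherwise.

**Lemma 5.** *Let $\rho$ be a run of a complete gadget.*

1. *If $\rho$ is rejecting, then $\nu\mapsto\top$, $\gamma_g\mapsto\gamma_g^{\rho(g)}$ is a retraction of the gadget onto its second layer.*
2. *If $\rho$ is accepting, then the map sending $\nu$ to $\top$, and each of $\gamma_g,\gamma_g^0,\gamma_g^1$ to $\gamma_g^{\rho(g)}$, is a retraction of the gadget.*

*Proof.* Both maps fix the chain and are idempotent. They preserve the $W$-, $V$- and $G$-atoms because $\rho$ is a run. In the first case $\gamma_\ell\mapsto\bot$, so a $P$-atom of the first layer goes to $P(\bot,g,\gamma_g^{\rho(g)},\gamma_g^0,\gamma_g^1)$. In the second case $\gamma_\ell,\bot,\top\mapsto\top$, so every $P$-atom goes to an atom $P(\top,g,\gamma_g^{\rho(g)},\gamma_g^{\rho(g)},\gamma_g^{\rho(g)})$. ∎

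We call the second map a *folding*, and its image a *folded gadget*. A folded gadget is a proper subset of the second layer. Up to isomorphism, it is the second layer with $\gamma_g^0$ and $\gamma_g^1$ identified for every $g$, whatever the run.

For $\sigma\in\{0,1\}^n$ and $k\ge1$, let $I(\sigma,k)$ be the path instance with $N=\lambda(n,k)$ whose remaining atoms are $\mathit{Bit}_{\sigma_i}(a_i)$ for $1\le i\le n$ and $\mathit{Out}(a_{\lambda(n,j)})$ for $1\le j\le k$. Let $J$ be a result of the standard chase on it. The nonempty gadgets of $J$ are those with index $\lambda(n,j)$, $1\le j\le k$. Every data gate receives a bit, so they are all complete. Gadget $\lambda(n,j)$ has an accepting run if and only if $(\sigma,j)\in A$.

**Lemma 6.** *Let $M\subseteq J$ be a model of $I(\sigma,k)$. For each nonempty gadget of $J$, the model $M$ contains a folded version of it, or all of its second-layer atoms.*

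*Proof.* By Lemma 2, $M$ contains the chain, and hence the relations describing the circuits. By (G1) it contains $W(\nu)$ or $W(\top)$. The triggers of (G2)–(G4) with $w=\nu$ have unique witnesses in $J$. So if $W(\nu)\in M$, then $M$ contains the first layer and, by the full tgd's, the whole gadget.

Suppose that $W(\top)\in M$. Applying (G2) and (G3) gate by gate, we find a run $\rho$ whose $V$- and $G$-atoms lie in $M$.

If $\rho$ is rejecting, then $V(\top,\ell,\bot)\in M$. Now (G4) forces $P(\bot,g,\gamma_g^{\rho(g)},\gamma_g^0,\gamma_g^1)\in M$ for every $g$. Then (G5), followed by (G6)–(G8) with $s=\bot$ and $g=1,\dots,\ell$, forces all second-layer atoms of the gadget.

If $\rho$ is accepting, then (G4) forces the $P$-atoms of the gadget folded along $\rho$, and (G5)–(G8) with $s=\top$ force its $D$-atoms. ∎

*Proof of Theorem 1.* Let $(\sigma,j)\in A$ if $\sigma$ encodes two propositional formulas, $j\in\{1,2\}$, and the $j$th formula is satisfiable. Take $\Sigma=\Sigma_A$ and $I=I(\sigma,2)$.

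Every model contained in $J$ has all the atoms outside the two gadgets, since these belong to $I$, come from the chain, or follow from such atoms by full tgd's. By Lemmas 5 and 6, a smallest such model is obtained by folding each gadget that has an accepting run, and keeping the second layer of the others.

In the core, gadget $\ell=\lambda(n,j)$ therefore has $\ell$ nulls of its own if the $j$th formula is satisfiable, and $2\ell$ otherwise. Its index is recognized by the atom $\mathit{At}(\ell,a_\ell)$. So computing the core is NP-hard.

Next, construct an instance from $J$ in polynomial time by deleting both first layers and identifying $\gamma_g^0$ with $\gamma_g^1$ throughout the first gadget. It is isomorphic to the core if and only if the first formula is satisfiable and the second is not. This is the DP-complete problem SAT–UNSAT [18]. Membership in DP follows from Proposition 1. ∎

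## 5. Complexity of universal models

Theorem 1 leaves open the possibility of giving up minimality and returning some other universal model. We now show that this does not provide a cheap substitute for the core chase.

**Theorem 2.** *There is a set $\Sigma$, all of whose standard chase sequences on source instances are finite, for which the following are equivalent.*

1. *Some algorithm returns a universal model for every source instance $I$, in time polynomial in $\mathit{vol}(I,\Sigma)$.*
2. *P = NP.*

For this set the volume is small on some instances and exponential on others. If it is polynomial on all of them, NP-hardness is ruled out by Proposition 1, unless NP = coNP. The problem can still be as hard as any total NP search problem with unique solutions.

**Theorem 3.** *Let $f:\{0,1\}^*\to\{0,1\}^*$ be a total function whose graph is in P, with $|f(\sigma)|=r(|\sigma|)\ge1$ for a polynomial $r$. There are a set $\Sigma_f\in\mathsf{PT}^{\sf core}$ and source instances $I_\sigma$, computable from $\sigma$ in polynomial time, such that $f(\sigma)$ is computable in polynomial time from $\sigma$ and any universal model of $I_\sigma$ and $\Sigma_f$.*

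Both theorems come from one construction. The chase grows a binary tree, and the folding of a gadget makes the subtrees attached to it redundant.

### 5.1 Pruning a tree

Fix $A$ as before and a polynomial $r\ge1$. For words of length $n$ there are $r=r(n)$ *levels*. Level $i$ has the two gadgets $\ell(i,b)=\lambda(n,2i-1+b)$, where $b\in\{0,1\}$.

For $e=\lambda(n,2r)$, let $\mathit{Sel}_e$ consist of the pairs $(0,\ell(1,b))$ and $(\ell(i,b),\ell(i+1,b'))$ with $1\le i<r$. For all other $e$ it is empty. Let $\Sigma_{A,r}$ consist of $\Sigma_A$, the tgd's that compute $\mathit{Sel}$ by Lemma 3, and

$$
\begin{array}{ll}
(\mathrm T1)&\mathit{At}(e,a),\mathit{Out}(a),\mathit{First}(u)\to N_e(e,u)\\
(\mathrm T2)&\mathit{Sel}_e(j,\ell),W_\ell(w),P_\ell(w,\ell,w,w,w),V_\ell(w,\ell,t),\mathit{Sink}(o)\to\\
&\qquad H_e(j,\ell,w,t),H_e(j,\ell,w,w),B_e(o,t,o),B_e(o,w,o),N_e(o,\ell)\\
(\mathrm T3)&N_e(p,j),H_e(j,\ell,w,t),\mathit{Sink}(o)\to\exists q\;B_e(p,t,q),N_e(q,\ell),B_e(p,w,o).
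\end{array}
$$

A trigger of (T3) with $p=\omega$ is never active, because the head of (T2) makes $q=\omega$ a witness. In particular, no nulls are created with index $e=\omega$.

For numeric $e$, the body of (T2) requires that gadget $\ell$ is complete, that $w$ is its $\top$, and that $t$ is its $\bot$ or its $\top$. The nulls created by (T3) form a tree with root $e$, of depth at most $r$, with at most four children per node. A node $q$ other than the root has exactly one atom $N_e(q,\ell)$ and exactly one incoming atom $B_e(p,t,q)$. We call $t$ its *label*. It follows that all standard sequences on source instances are finite.

Put $I_\sigma=I(\sigma,2r)$. Call $\sigma$ *covered* if for each level $i$, at least one of $(\sigma,2i-1)$ and $(\sigma,2i)$ is in $A$.

**Lemma 7.** *The volume $\mathit{vol}(I,\Sigma_{A,r})$ is bounded by a polynomial in $|I|$ on the instances $I_\sigma$ with $\sigma$ covered. If all words are covered, it is so bounded on all source instances.*

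*Proof.* Consider a breadth-first sequence $(T_k)$. The tgd's other than (T1)–(T3) do not mention $N$, $H$ or $B$, and they fire polynomially often. So they are satisfied after polynomially many rounds. One more round finishes (T1) and (T2). Since $r\le e\le m$ for every tree, at most $m$ further rounds finish (T3). By Lemma 1, it remains to give an endomorphism of each $T_k$ with polynomially many nulls in its image.

*Claim.* If both gadgets of a level are complete in $T_k$, one of them has an accepting run in $T_k$.

Both gadgets contain their atom $D(\ell)$ already in $T_{k-1}$. By the proof of Lemma 4, (G7) has by then fired at every data gate $g$ of both, with $s=\gamma_\ell$. So $T_{k-1}$ contains the corresponding matches of $\Phi$ and $\mathit{Data}(g)$. For each $g\le n$, it also contains $\mathit{At}(g,a)$ and $\mathit{Bit}_{c_g}(a)$ for some $a$ and some bit $c_g$. All triggers on $T_{k-1}$ have witnesses in $T_k$. Hence both gadgets contain $V(\top,g,\gamma_g^{c_g})$ in $T_k$, for the same word $c_1\dots c_n$. On $I_\sigma$ this word is $\sigma$. Under either hypothesis it is covered, which proves the claim.

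Let $h$ fold every complete gadget of $T_k$ that has an accepting run. Call a tree node *live* if it is a root, or if its parent is live and its label is the $\bot$ of a gadget that is not folded. Let $h$ send all other tree nodes to $\omega$, and fix everything else.

By Lemma 5, $h$ preserves the gadgets. In a head of (T2) or (T3) we have $h(w)=w$ and $h(t)\in\{t,w\}$, so each head of (T2) is mapped into itself. Consider a head of (T3), together with the head of (T2) that supplied its $H$-atom.

- $N_e(q,\ell)$ goes to itself or to $N_e(\omega,\ell)$.
- $B_e(p,w,\omega)$ goes to itself or to $B_e(\omega,w,\omega)$.
- $B_e(p,t,q)$ is fixed if $q$ is live. If $p$ is not live, it goes to $B_e(\omega,h(t),\omega)$. If $p$ is live and $q$ is not, then $h(t)=w$, and it goes to $B_e(p,w,\omega)$.

All these atoms are present, so $h$ is an endomorphism. By the claim, a live node has at most one live child. Each tree thus keeps at most $m+1$ nodes, and $h(T_k)$ has $O(m^2)$ nulls. ∎

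**Lemma 8.** *Let $J$ be a standard chase result for $I_\sigma$ and $\Sigma_{A,r}$. Let $\tau\in\{0,1\}^r$ satisfy $(\sigma,2i-1+\tau_i)\notin A$ for every level $i$. Then every model $M\subseteq J$ contains a path from the root, with its $B$- and $N$-atoms, whose $i$th label is the $\bot$ of gadget $\ell(i,\tau_i)$.*

*Proof.* None of these gadgets has an accepting run, so $M$ contains their second layers by Lemma 6. By (T2) it contains the atoms $H_e(j,\ell(i,\tau_i),\top,\bot)$ for all $(j,\ell(i,\tau_i))\in\mathit{Sel}_e$. By (T1) it contains $N_e(e,0)$. Now apply (T3) level by level. For $p\ne\omega$ and $t=\bot$, the only witness in $J$ is the child of $p$ with this label. ∎

We denote the last node of this path by $q_\tau$. Different words $\tau$ give different nodes.

### 5.2 The lower bounds

*Proof of Theorem 2.* Let $(\sigma,j)\in A$ if $\sigma$ encodes a satisfiable formula. Take $r(n)=n+1$ and $\Sigma=\Sigma_{A,r}$.

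If P = NP, cores are computable in polynomial time, and the core chase is the required algorithm.

Conversely, suppose that such an algorithm exists. A satisfiable $\sigma$ is covered, so by Lemma 7 the algorithm halts on $I_\sigma$ within $p(n)$ steps, for a fixed polynomial $p$. For any other $\sigma$, Lemma 8 applies to every $\tau$. The core, and hence every universal model, then has at least $2^{n+1}$ nulls. For large $n$ such a model cannot be written in $p(n)$ steps. Running the algorithm for $p(n)$ steps therefore decides satisfiability on all sufficiently long inputs. ∎

*Proof of Theorem 3.* Let $(\sigma,2i-1+b)\in A$ if $1\le i\le r(|\sigma|)$ and the $i$th bit of $f(\sigma)$ differs from $b$. This set is in NP, since $f(\sigma)$ can be guessed and checked. Every word is covered, so $\Sigma_f=\Sigma_{A,r}$ is in $\mathsf{PT}^{\sf core}$ by Lemma 7.

Let $\tau=f(\sigma)$, and let $C\subseteq J$ be the core of a standard chase result for $I_\sigma$. By Lemma 8, $C$ contains the path to $q_\tau$. Let $M$ be any universal model. There are homomorphisms $\iota:C\to M$ and $\pi:M\to C$. Their composition is an automorphism of $C$, so we may assume that $\pi\circ\iota$ is the identity.

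For an instance $X$, an element $q$ and $0\le k<r$, let $S_k^X(q)$ be the set of constants $a$ for which $X$ contains atoms

$$B(p_k,\cdot,p_{k-1}),\ \dots,\ B(p_1,\cdot,p_0),\quad N(p_k,v),\quad\mathit{At}(v,a)$$

with $p_0=q$. The indices and the dotted arguments are arbitrary. These sets are computable in polynomial time by a backward search. They can only grow under homomorphisms, so

$$S_k^C(q_\tau)\subseteq S_k^M(\iota(q_\tau))\subseteq S_k^C(q_\tau).$$

Each node of the path below the root has a unique incoming $B$-atom and a unique $N$-atom. With Lemma 2 this gives $S_k^C(q_\tau)=\{a_{\ell(r-k,\,\tau_{r-k})}\}$. The sets $S_k^M(\iota(q_\tau))$ therefore spell out $\tau$.

The algorithm goes through all elements $q$ of $M$. Whenever the sets $S_k^M(q)$ spell out a word in this way, it tests the word against the graph of $f$. At least one candidate passes, and that candidate is $f(\sigma)$. ∎

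**Corollary 1.** *There is a set in $\mathsf{PT}^{\sf core}$ for which a polynomial-time algorithm returning universal models would factor integers in polynomial time.*

*Proof.* Let $f$ map a number to the sorted list of its prime factors, in a canonical encoding padded to a fixed polynomial length, with the empty list for 0 and 1. The graph of $f$ is in P because primality is [2]. ∎

## 6. Complexity of query answering

Proposition 1 places certain answers in NP ∩ coNP when the volume is polynomial. For this the number of rounds matters, and small instances alone do not suffice unless NP = coNP.

**Theorem 4.** *There are a set $\Sigma\in\mathsf{PS}^{\sf core}$ and a Boolean conjunctive query for which deciding certainty on source instances is coNP-complete.*

*Proof.* The upper bound is in Proposition 1. For the lower bound we let the chase carry out a backtracking search, in which refuted branches become redundant.

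Add ternary source symbols $\mathit{Bad}_{c_1c_2c_3}$, for $c_1,c_2,c_3\in\{0,1\}$. An atom $\mathit{Bad}_{c_1c_2c_3}(b_1,b_2,b_3)$ says that giving each variable $b_k$ the value $c_k$ falsifies a clause. Let $\Sigma$ consist of (R1)–(R7), the tgd's of Lemma 3 for $\mathit{Succ}_e=\{(i,i+1):i<e\}$, and the tgd's below. In them $c,d\in\{0,1\}$, and $\mathit{Succ}$ and the new non-source symbols have the omitted index $e$.

$$
\begin{array}{ll}
(\mathrm S1)&\mathit{At}(e,a),\mathit{Out}(a),\mathit{First}(u)\to L(e,u),\mathit{Try}^0(e)\\
(\mathrm S2)&\mathit{Succ}(i,j),\mathit{Sink}(o)\to \mathit{Go}(i,j),L(o,j),F(o),\bigwedge_c\big(Z^c(o,j),\mathit{Try}^c(o),E^c(o,o)\big)\\
(\mathrm S3)&\mathit{Try}^c(p),L(p,i),\mathit{Go}(i,j)\to\exists q\;E^c(p,q),L(q,j),Z^c(q,j),\mathit{Try}^0(q)\\
(\mathrm S4)&E^c(p,q),Z^d(p,i)\to Z^d(q,i)\\
(\mathrm S5)&\mathit{Bad}_{c_1c_2c_3}(b_1,b_2,b_3),\bigwedge_{k=1}^3\big(\mathit{At}(i_k,b_k),Z^{c_k}(p,i_k)\big)\to F(p)\\
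(\mathrm S6)&E^0(p,q),F(q),\mathit{Sink}(o)\to E^0(p,o),\mathit{Try}^1(p)\\
(\mathrm S7)&E^1(p,q),F(q),\mathit{Sink}(o)\to E^1(p,o),F(p)
\end{array}
$$

By (S2), no trigger of (S3) with $p=\omega$ is active, so no nulls are created with index $\omega$. For numeric $e$, the new nulls form a binary tree with root $e$ and depth at most $e$. Hence all standard sequences are finite, and the core chase terminates by Lemma 1.

At any time, call a node *live* if it is a root, or if it is the $c$-child of a live node $p$ and $E^c(p,\omega)$ is absent. A 1-child of $p$ is created only after $E^0(p,\omega)$ has been added. So each live node has at most one live child.

Sending all other nodes to $\omega$ is an endomorphism. An edge that leaves the live part has its image by definition. Every other atom about a removed node has its image in a head of (S2) that was used on the path to that node. By Lemma 1, each $K_k$ has $O(m^2)$ nulls, and $\Sigma\in\mathsf{PS}^{\sf core}$.

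Encode a 3CNF formula with variables $a_1,\dots,a_N$ as a path instance with $\mathit{Out}=\{a_N\}$ and one $\mathit{Bad}$-atom per clause. A node at depth $i$ stands for an assignment to $a_1,\dots,a_i$. Call an assignment *dead* if it has no satisfying extension.

By induction along the chase, for a node $p\ne\omega$, the atom $F(p)$ is derived only if $p$ is dead, and $E^c(p,\omega)$ only if the extension of $p$ by $c$ is dead. For (S7) this uses the fact that a 1-child is created only after $E^0(p,\omega)$.

Conversely, every dead node $p$ has $F(p)$ in the result. At depth $N$ this follows from (S4) and (S5). At a smaller depth, (S3) gives an atom $E^0(p,q)$, where $q$ is a dead child or $\omega$. In both cases $F(q)$ holds, by induction or by (S2). Then (S6) gives $\mathit{Try}^1(p)$, the same argument applies to $E^1$, and (S7) gives $F(p)$.

Thus $\exists e,a\;\mathit{At}(e,a),\mathit{Out}(a),F_e(e)$ is certain if and only if the formula is unsatisfiable. ∎

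The query can be evaluated on any universal model. Finding one is therefore NP-hard for this set, under Turing reductions, which completes the table of Section 1.

## 7. Conclusions

The trade-off observed by Grahne and Onet is inherent at the level of the core chase. Unless P = NP, the tractability of cores does not extend from the semi-oblivious chase to a polynomial standard chase, and no procedure with polynomial-time steps can find universal models with a volume polynomially related to that of the core chase. Even when the core chase has polynomial volume on every source instance, finding a universal model can be as hard as factoring.

Three questions are left open. We do not know whether certain answers are computable in polynomial time for every set in $\mathsf{PT}^{\sf core}$. Our polynomial bounds hold on source instances, and we have not shown that the lower bounds persist if the bounds are required on all instances over the full schema. Finally, our tgd's have several atoms in their heads, and it remains to be seen whether single-atom heads suffice.

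## Appendix

*Proof of Lemma 2.* We prove part 1 by induction along the sequence. The tgd (R1) fires only once, since its head shares no variable with its body. It creates $u_0$, $u_1$ and $\omega$. The full tgd's preserve the stated form of $\mathit{Next}$ and $\mathit{Step}$, so only (R6) needs attention.

Its body contains $\mathit{Less}(\omega,u_0,u)$. This atom comes from (R4) and (R5), so $u$ has a $\mathit{Next}$-predecessor. Thus $u\in\{u_1,\dots,u_m,\omega\}$.

If $u=\omega$, some atom $\mathit{Next}(\cdot,\omega)$ has been added by (R7). The body of that firing, together with $\Lambda(\omega,\omega)$, gives a witness with $v=\omega$. If $u=u_i$ with $1\le i<m$, the firing that created $u_{i+1}$ gives a witness. So an active trigger has $u=u_m$, and firing it creates $u_{m+1}$ and three further nulls.

To bound $m$, let $b_i$ be the value of the variable $a$ in the firing at $u_i$. It is a constant of $I$, because the $\mathit{At}$-atoms of chain elements come from (R2) and (R3). The only $\mathit{Next}$-path from $u_0$ to $u_i$ runs through $u_1,\dots,u_{i-1}$. Hence $\mathit{Less}(\omega,u_0,u_i)$ can be present only if $\mathit{Less}(\omega,u_j,u_i)$ is present for every $j<i$. If $b_i=b_j$ with $1\le j<i$, then

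$$v=\omega,\qquad y=u_j,\qquad y'=u_i,\qquad b=b_i$$

would have been a witness for the trigger at $u_i$. So $b_1,\dots,b_{m-1}$ are distinct, and $m\le|\mathit{dom}(I)|+1$.

For part 2, suppose that no atom $\mathit{Next}(\cdot,\omega)$ has been derived so far. Then $\omega$ has no $\mathit{At}$-atom, the only possible $\mathit{At}$-atom of $u_i$ is $\mathit{At}(u_i,a_i)$, and $\mathit{Less}(\omega,y,y')$ holds only for distinct chain elements. So (R7) has no trigger with $v=\omega$. By induction no atom $\mathit{Next}(\cdot,\omega)$ is ever derived, and $\omega$ is never a witness for (R6). Consequently (R6) fires exactly at $u_1,\dots,u_N$.

Each firing of (R1) or (R6) has just one witness in $J$, namely the nulls that it created. Induction along the sequence now shows that a model $M\subseteq J$ contains every atom added by (R1)–(R7). ∎

*Proof of Lemma 3.* We use the following theorem ([17]; see also [1, Chapter 17]). On finite structures equipped with a successor relation and its first and last elements, every polynomial-time query is expressed by a Datalog program that negates only input relations.

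Apply it to the bare successor structure on $\{0,\dots,\ell\}$. On such structures, inequality and the complements of *successor*, *first* and *last* are definable without negation from the transitive closure of *successor*. So there is a Datalog program without negation that defines $Q_\ell$ for every $\ell\ge1$. Take the tgd's

$$\mathit{Next}(y,\ell)\to\mathit{In}_\ell(\ell),\mathit{Last}_\ell(\ell),\qquad\mathit{In}_\ell(x),\mathit{Next}(y,x)\to\mathit{In}_\ell(y).$$

In the program, give each derived symbol the index $\ell$, and replace *first*, *successor* and *last* by $\mathit{First}$, $\mathit{Next}$ and $\mathit{Last}_\ell$. To each body add $\mathit{In}_\ell(\ell)$, and $\mathit{In}_\ell(x)$ for every variable $x$.

By Lemma 2, all arguments of $\mathit{In}$ are among $\omega,0,\dots,m$, and $\mathit{In}_0$ is empty. For numeric $\ell\ge1$, the atoms available to the program with index $\ell$ are at all times a subset of the successor structure on $\{0,\dots,\ell\}$. When the chase ends they are the whole structure. The lemma follows by the monotonicity of Datalog. ∎
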